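\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\hP}{h_{\mathrm P}}
\newcommand{\hC}{h_{\mathrm C}}

\title{Block-Diagonal Solutions of the Node-Based\\
Joint Graphical Lasso: A Proof Without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the question of when a joint estimate of several Gaussian
graphical models splits into blocks that can be computed separately. For two
estimators based on the \emph{row-column overlap norm}, Mohan, London, Fazel,
Witten and Lee (2014) gave necessary conditions and sufficient conditions for
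such a splitting. Their proof of necessity passes through a dual
representation of the norm and a description of its subdifferential. We prove
all of their conditions from one identity, which records how the objective
changes when entries are added between the blocks. Necessity follows by
substituting two kinds of test matrices, and the exact condition in the fused
case follows by taking the median of three numbers. No duality or subgradient
is used. The argument also yields a stronger necessary condition, weakens the
hypothesis of the general sufficient condition, and explains the gap between
the two.
\end{abstract}

\section{Introduction}

A \emph{Gaussian graphical model} represents $p$ jointly normal variables as
the nodes of a network, whose edges are the non-zero off-diagonal entries of
the precision matrix \citep{Lauritzen}. Often the same variables are measured
under $K$ conditions, as when gene expression is recorded in both healthy and
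diseased tissue. For this setting \citet{Mohan} introduced the
\emph{perturbed-node joint graphical lasso} (PNJGL) and the \emph{co-hub node
joint graphical lasso} (CNJGL). The first attributes the differences among the
$K$ networks to a few nodes, and the second looks for hubs common to all of
them.

Both estimators are costly when $p$ is large, unless the solution is known to
be block-diagonal, in which case each block can be treated on its own. The
main theoretical result of \citet{Mohan}, stated in their Theorems 4, 6, 7, 9
and 10, consists of necessary conditions and sufficient conditions for this to
happen.

Past work on conditions of this kind has mostly started from the subgradient
equations of the problem \citep[see, e.g.,][]{Witten,Mazumder,Yang,Wang}. In
this paper, we only compare values of the objective, at a block-diagonal point
$B$ and at $B+D$, where $D$ vanishes inside the blocks. We use the comparison
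in two ways.
\begin{enumerate}
\item If $B$ is the solution, then no small multiple of $D$ can improve it.
Two choices of $D$ give all of the necessary conditions, for PNJGL and CNJGL
at once.
\item If the covariances between blocks are small, then deleting $D$ improves
$B+D$. This gives all of the sufficient conditions.
\end{enumerate}
The second use is due to \citet[Appendix D]{Mohan}. Our contribution is to
show that the same comparison also does the work of their Appendices A, B and
C, and of the theorem that they quote from \citet{Danaher}.

Section~\ref{sec:background} recalls the estimators and the related
literature. We set up the comparison in Section~\ref{sec:compare}, state the
conditions in Section~\ref{sec:conditions}, and close with a discussion in
Section~\ref{sec:discussion}. The whole proof of the result of \citet{Mohan}
consists of identity~\eqref{eq:identity} and
Appendices~\ref{app:lemma}--\ref{app:suff}. Appendix~\ref{app:gap} concerns an
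additional result.

\section{Background on Node-Based Estimation}
\label{sec:background}

In this section, we define the optimization problems and summarize what is
known about their block structure.

\subsection{The PNJGL and CNJGL Formulations}

Let $S^1,\ldots,S^K$ be $p\times p$ sample covariance matrices, with sample
sizes $n_1,\ldots,n_K>0$. We write $\Theta=(\Theta^1,\ldots,\Theta^K)$ for a
tuple of symmetric matrices, and call it positive definite if each $\Theta^k$
is. Put $\|\Theta\|_1=\sum_{k,i,j}|\Theta^k_{ij}|$ and
$\langle C,\Theta\rangle=\sum_{k,i,j}C^k_{ij}\Theta^k_{ij}$, where
$C^k=n_kS^k$. Given $\lambda_1,\lambda_2\ge0$ and a real-valued penalty $h$,
a \emph{solution} is a minimizer over positive definite tuples of
\begin{equation}\label{eq:objective}
F(\Theta)=g(\Theta)+\langle C,\Theta\rangle+\lambda_1\|\Theta\|_1
+\lambda_2h(\Theta),
\qquad g(\Theta)=-\sum_{k=1}^Kn_k\log\det\Theta^k .
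\end{equation}
Throughout, $1\le q\le\infty$ and $1/q+1/s=1$.

\begin{definition}[\citealp{Mohan}]\label{def:rcon}
The row-column overlap norm (RCON) of symmetric $p\times p$ matrices
$M^1,\ldots,M^N$ is
\[
\Omega_q(M^1,\ldots,M^N)=\min\Big\{\sum_{j=1}^p\|V_j\|_q\;:\;
M^k=V^k+(V^k)^\top\text{ for }k=1,\ldots,N\Big\},
\]
where $V_j$ is the vector obtained by stacking the $j$th columns of
$V^1,\ldots,V^N$.
\end{definition}

We call any feasible $V$ a \emph{decomposition}, and $\sum_j\|V_j\|_q$ its
\emph{cost}. PNJGL and CNJGL are the cases of \eqref{eq:objective} in which
$h$ is, respectively,
\[
\hP(\Theta)=\sum_{k<k'}\Omega_q(\Theta^k-\Theta^{k'}),\qquad
\hC(\Theta)=\Omega_q\big(\Theta^1-\diag(\Theta^1),\ldots,
\Theta^K-\diag(\Theta^K)\big).
\]
Here $\diag(M)$ is $M$ with its off-diagonal entries set to zero.

\subsection{Earlier Conditions for Block-Diagonal Solutions}

For a single network, \citet{Witten} and \citet{Mazumder} showed that the
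blocks of the graphical lasso are found by thresholding the sample covariance
matrix. \citet{Danaher} extended this to the group graphical lasso and to the
fused graphical lasso with two classes. The latter is essentially PNJGL with
$q=1$ and $K=2$. \citet{Yang} and \citet{Wang} treat fused penalties with more
classes. They convert the subgradient equations into an inequality by linear
programming duality, and check it on the extreme rays of a family of cones.
Their inequality is the entrywise form of \eqref{eq:test} below.

\citet{Tan} give a necessary condition and a sufficient condition for a single
network with hubs. \citet{Vu} takes a different route, and explains
thresholding for a large class of convex estimators by their invariance under
sign changes. We know of no proof of the necessary conditions for PNJGL and
CNJGL with $q>1$ other than the original one.

\section{A Direct Comparison of Objective Values}
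\label{sec:compare}

We first describe the difficulty met by the existing proof, and then present
the identity that avoids it.

\subsection{Why Avoid Subgradients?}

The RCON is defined by a minimization, so its subgradients are not explicit.
\citet{Mohan} therefore derive a dual representation from the minimax theorem
and the dual of an inner linear problem. They then identify the
subdifferential, apply the chain rule, replace the subgradients by symmetric
ones, and bound them, treating PNJGL and CNJGL in turn.

However, the necessary conditions require only \emph{upper} bounds on the
RCON. For this purpose Definition~\ref{def:rcon} is already in the right form,
since any one decomposition gives an upper bound.

\subsection{Adding Entries Between the Blocks}

Fix a partition $I_1,\ldots,I_L$ of $\{1,\ldots,p\}$ into $L\ge2$ blocks, and
let $T=\bigcup_l I_l\times I_l$, with complement $T^c$. For a set $U$ of index
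pairs, $\Theta_U$ is obtained by setting the entries of each $\Theta^k$
outside $U$ to zero. A tuple is \emph{supported on} $U$ if $\Theta=\Theta_U$.

Let $B$ be a positive definite tuple supported on $T$, and let $D$ be a
symmetric tuple supported on $T^c$. Then $\|B+D\|_1=\|B\|_1+\|D\|_1$. So,
whenever $B+D$ is positive definite,
\begin{equation}\label{eq:identity}
F(B+D)-F(B)=\big[g(B+D)-g(B)\big]+\langle C,D\rangle+\lambda_1\|D\|_1
+\lambda_2\big[h(B+D)-h(B)\big].
\end{equation}
The next lemma bounds each bracket from both sides.

\begin{lemma}\label{lem:bounds}
For $B$ and $D$ as above, the following hold.
\begin{enumerate}
\item[(a)] $g(B+tD)-g(B)=O(t^2)$ as $t\to0$. If $D\ne0$ and $B+D$ is positive
definite, then $g(B+D)-g(B)>0$.
\item[(b)] If $h$ is $\hP$ or $\hC$, then $0\le h(B+tD)-h(B)\le|t|\,h(D)$ for
all real $t$.
\end{enumerate}
\end{lemma}

The upper bounds will give necessity, and the lower bounds sufficiency. The
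lower bound in (a) is the strict form of Fischer's inequality, and the
eigenvalue argument that we give for it is classical.

\section{Conditions for Block-Diagonal Solutions}
\label{sec:conditions}

In this section, we state the necessary conditions and the sufficient
conditions, and then examine the gap between them.

\subsection{Necessary Conditions for PNJGL and CNJGL}

We begin with Theorems 4 and 7 of \citet{Mohan}.

\begin{theorem}\label{thm:nec}
Consider PNJGL with $K=2$, or CNJGL with any $K$. If a solution is supported
on $T$, then for every $k$,
\begin{align}
n_k|S^k_{ij}|&\le\lambda_1+\lambda_2/2\qquad\text{for all }(i,j)\in T^c,
\label{eq:entry}\\
\frac{n_k}{|T^c|}\sum_{(i,j)\in T^c}|S^k_{ij}|
&\le\lambda_1+\frac{\lambda_2}{2}\Big(\frac{p}{|T^c|}\Big)^{1/s}.
\label{eq:average}
\end{align}
For PNJGL we also have
\begin{equation}\label{eq:sum}
|n_1S^1_{ij}+n_2S^2_{ij}|\le2\lambda_1\qquad\text{for all }(i,j)\in T^c.
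\end{equation}
\end{theorem}

\begin{remark}
The proof obtains \eqref{eq:entry} and \eqref{eq:average} from a stronger
condition, which holds node by node. For every $k$, every node $j$, and every
non-empty set $J$ of nodes outside the block of $j$,
\begin{equation}\label{eq:node}
n_k\sum_{i\in J}|S^k_{ij}|\le\lambda_1|J|+\frac{\lambda_2}{2}|J|^{1/q}.
\end{equation}
\end{remark}

\subsection{Sufficient Conditions for PNJGL, CNJGL, and General Penalties}

The next statement contains Theorems 6, 9 and 10 of \citet{Mohan}.

\begin{theorem}\label{thm:suff}
Every solution is supported on $T$ in each of the following cases.
\begin{enumerate}
\item[(a)] The penalty satisfies $h(\Theta)\ge h(\Theta_T)$ for all positive
definite $\Theta$, as $\hP$ and $\hC$ do for all $q$ and $K$, and
\begin{equation}\label{eq:suff}
n_k|S^k_{ij}|\le\lambda_1\qquad\text{for all }(i,j)\in T^c\text{ and all }k.
\end{equation}
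\item[(b)] The problem is PNJGL with $q=1$ and $K=2$, and \eqref{eq:entry} and
\eqref{eq:sum} hold.
\end{enumerate}
\end{theorem}

\begin{remark}
\citet{Mohan} assume that $h(\Theta)>h(\Theta_U)$ whenever the support of
$\Theta$ strictly contains $U$. Taking $U$ to be the part of the support that
lies in $T$ gives $h(\Theta)>h(\Theta_T)$ for $\Theta\ne\Theta_T$, which is
the form used in their proof. The hypothesis in (a) is weaker. The weakening
is needed in order to cover PNJGL, because $\hP(\Theta)=\hP(\Theta_T)=0$ when
$\Theta^1=\cdots=\Theta^K$.
\end{remark}

\subsection{Why is There a Gap?}

When $q>1$, a small new entry in a non-zero column of $V$ costs nothing to
first order. The RCON therefore does not help to separate a hub, or a
perturbed node, from the other blocks. At such a node, the sufficient
condition becomes necessary.

\begin{proposition}\label{prop:gap}
Let $q>1$.
\begin{enumerate}
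\item[(a)] In the setting of Theorem~\ref{thm:nec}, let $B$ be a solution
supported on $T$, and let $V$ be a decomposition that attains $h(B)$ and is
supported on $T$. If $V_j\ne0$, then $n_k|S^k_{ij}|\le\lambda_1$ for all $k$
and all $i$ outside the block of $j$.
\item[(b)] For CNJGL with $\lambda_2>0$, there are a partition and two
collections of sample covariance matrices that agree on $T^c$, such that the
solution is supported on $T$ for one collection and not for the other.
\end{enumerate}
\end{proposition}

\citet{Mohan} list the narrowing of the gap as a direction for future work.
Condition~\eqref{eq:node} narrows it. Part (b) shows that for CNJGL it cannot
be closed by any rule that inspects only the covariances between blocks.

\section{Discussion}
\label{sec:discussion}

We have derived the block-diagonal conditions for PNJGL and CNJGL from
identity~\eqref{eq:identity}. Apart from linear algebra and the triangle
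inequality, the proof uses the behavior of $x-\log(1+x)$ and the concavity of
$x^{1/q}$. The RCON enters only through its definition.

Two questions remain.
\begin{itemize}
\item Proposition~\ref{prop:gap} suggests that a sharper screening rule should
use the covariances within blocks to certify that certain nodes are not hubs.
We do not know whether a useful rule of this kind can be checked in $O(p^2)$
operations.
\item The log determinant enters only through Lemma~\ref{lem:bounds}(a) and
the positive definiteness of $\Theta_T$. It would be of interest to know which
pseudolikelihoods have the corresponding properties.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:bounds}}
\label{app:lemma}

(a) Let $\mu_{k1},\ldots,\mu_{kp}$ be the eigenvalues of the symmetric matrix
$(B^k)^{-1/2}D^k(B^k)^{-1/2}$. Their sum is $\trace((B^k)^{-1}D^k)=0$, because
$(B^k)^{-1}$ is supported on $T$ and $D^k$ on $T^c$. Hence, whenever $B+tD$ is
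positive definite,
\[
g(B+tD)-g(B)=\sum_{k,i}n_k\big(t\mu_{ki}-\log(1+t\mu_{ki})\big).
\]
Both claims follow, since $x-\log(1+x)$ is $O(x^2)$ near zero and positive for
$x\ne0$, and since some $\mu_{ki}$ is non-zero if $D\ne0$.

\medskip\noindent
(b) Decompositions can be added and scaled, so $\Omega_q$, $\hP$ and $\hC$ are
seminorms. This gives the upper bound. If $V$ is a decomposition of $M$, then
$V_T$ is a decomposition of $M_T$, because $T$ is symmetric, and its cost is
no larger. So $\Omega_q(M_T)\le\Omega_q(M)$. Restriction to $T$ commutes with
taking differences and with removing diagonals, and therefore
$h(\Theta_T)\le h(\Theta)$. With $\Theta=B+tD$, this is the lower bound.
\qed

\section{Proof of Theorem~\ref{thm:nec}}
\label{app:nec}

Let $B$ be a solution supported on $T$, and let $D$ be a symmetric tuple
supported on $T^c$. For small $t>0$ the tuple $B-tD$ is positive definite, and
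\eqref{eq:identity} and Lemma~\ref{lem:bounds} give
\[
0\le F(B-tD)-F(B)\le
t\big(-\langle C,D\rangle+\lambda_1\|D\|_1+\lambda_2h(D)\big)+O(t^2).
\]
Dividing by $t$ and letting $t\to0$, we obtain
\begin{equation}\label{eq:test}
\langle C,D\rangle\le\lambda_1\|D\|_1+\lambda_2h(D).
\end{equation}
We make two choices of $D$. Below, $e_j$ is the $j$th standard basis vector.

\medskip\noindent
\emph{A star in one network.} Fix $k$, $j$ and $J$ as in \eqref{eq:node}. For
$i\in J$ choose $v_i=\pm1$ with $v_iS^k_{ij}=|S^k_{ij}|$, and let $v_i=0$
otherwise. Take $D^k=ve_j^\top+e_jv^\top$, and let the other matrices in $D$
be zero. Then $\langle C,D\rangle=2n_k\sum_{i\in J}|S^k_{ij}|$ and
$\|D\|_1=2|J|$. The decomposition $\pm ve_j^\top$ of $\pm D^k$ has a single
non-zero column, so $h(D)\le\|v\|_q=|J|^{1/q}$ in both formulations. Thus
\eqref{eq:test} gives \eqref{eq:node}.

The case $|J|=1$ is \eqref{eq:entry}. Next, let $J$ consist of all $p_j$ nodes
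outside the block of $j$, and sum \eqref{eq:node} over $j$. Since
$\sum_jp_j=|T^c|$ and $x^{1/q}$ is concave,
\[
n_k\sum_{(i,j)\in T^c}|S^k_{ij}|\le
\lambda_1|T^c|+\frac{\lambda_2}{2}\,p\Big(\frac{|T^c|}{p}\Big)^{1/q}.
\]
Division by $|T^c|$ gives \eqref{eq:average}.

\medskip\noindent
\emph{An edge in both networks.} For PNJGL and $(i,j)\in T^c$, take
$D^1=D^2=\pm(e_ie_j^\top+e_je_i^\top)$. Then $\hP(D)=0$, and \eqref{eq:test}
reads $\pm2(n_1S^1_{ij}+n_2S^2_{ij})\le4\lambda_1$. This is \eqref{eq:sum}.
\qed

\section{Proof of Theorem~\ref{thm:suff}}
\label{app:suff}

Let $\Theta$ be positive definite and not supported on $T$. Put $B=\Theta_T$
and $D=\Theta_{T^c}\ne0$. The tuple $B$ is positive definite, since its blocks
are principal submatrices of the $\Theta^k$. By \eqref{eq:identity} and
Lemma~\ref{lem:bounds}(a), we have $F(\Theta)>F(B)$, so that $\Theta$ is not a
solution, as soon as
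\begin{equation}\label{eq:enough}
|\langle C,D\rangle|\le\lambda_1\|D\|_1+\lambda_2\big[h(B+D)-h(B)\big].
\end{equation}

\noindent
(a) Condition~\eqref{eq:suff} gives
$|\langle C,D\rangle|\le\lambda_1\|D\|_1$, and the bracket is nonnegative by
hypothesis. For $\hP$ and $\hC$, that hypothesis holds by
Lemma~\ref{lem:bounds}(b).

\medskip\noindent
(b) We have $\Omega_1(M)=\|M\|_1/2$, since every decomposition satisfies
$\|M\|_1\le2\|V\|_1$, with equality for $V=M/2$. So the bracket equals
$\|D^1-D^2\|_1/2$. Fix $(i,j)\in T^c$, and write $a=C^1_{ij}$, $b=C^2_{ij}$,
$x=D^1_{ij}$ and $y=D^2_{ij}$. Let $z$ be the median of $0$, $x$ and $y$. It
lies between any two of these numbers, so
\[
|x-z|+|z|=|x|,\qquad|y-z|+|z|=|y|,\qquad|x-z|+|y-z|=|x-y|.
\]
By \eqref{eq:entry} and \eqref{eq:sum},
\begin{align*}
|ax+by|&=|a(x-z)+b(y-z)+(a+b)z|\\
&\le(\lambda_1+\lambda_2/2)\big(|x-z|+|y-z|\big)+2\lambda_1|z|\\
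&=\lambda_1\big(|x|+|y|\big)+\lambda_2|x-y|/2 .
\end{align*}
Summing over $T^c$ gives \eqref{eq:enough}.
\qed

\section{Proof of Proposition~\ref{prop:gap}}
\label{app:gap}

An optimal decomposition supported on $T$ always exists when $B$ is supported
on $T$: restrict any optimal decomposition to $T$, as in
Appendix~\ref{app:lemma}.

\medskip\noindent
(a) Take $D^k=e_ie_j^\top+e_je_i^\top$, and let the other matrices in $D$ be
zero. We get a decomposition for $h(B+tD)$ by adding $t$ to $V^k_{ij}$ in the
case of CNJGL, or $\pm t$ to $V_{ij}$ in the case of PNJGL. That entry was
zero, so the norm of the $j$th column changes from $\gamma=\|V_j\|_q>0$ to
$\|(\gamma,t)\|_q$, which is $\gamma+o(t)$ because $q>1$. Hence
$h(B+tD)\le h(B)+o(t)$. Now \eqref{eq:identity} and
Lemma~\ref{lem:bounds}(a) give
$0\le2tn_kS^k_{ij}+2\lambda_1|t|+o(t)$. Letting $t\to0$ from each side proves
the claim.

\medskip\noindent
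(b) Take $p=3$, with blocks $\{1,2\}$ and $\{3\}$. Let $S^k$ be the identity
for $k\ge2$, and let
\[
n_1S^1=\begin{pmatrix}d&r&c\\ r&d&c\\ c&c&d\end{pmatrix},\qquad
\lambda_1<c\le\lambda_1+\lambda_2/4,\qquad d>|r|+2c .
\]
Every $S^k$ is positive definite, so $F$ has compact sublevel sets and a
solution exists. The entries on $T^c$ do not depend on $r$.

Suppose first that $r=0$. Write a positive definite tuple as $B+D$, where $B$
is its diagonal part, and let $\delta=\max_{i\ne j}|D^1_{ij}|$. In any
decomposition of $D$, the entries $V^1_{ij}$ and $V^1_{ji}$ with $i\ne j$ lie
in different columns and sum to $D^1_{ij}$. So
$\hC(B+D)-\hC(B)=\Omega_q(D)\ge\delta$. Also,
\[
|\langle C,D\rangle|\le2c\big(|D^1_{13}|+|D^1_{23}|\big)
\le\lambda_1\|D\|_1+\lambda_2\delta .
\]
Thus \eqref{eq:enough} holds for the partition into single nodes. The solution
is diagonal, and in particular it is supported on $T$.

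Now suppose that $r>\lambda_1+\lambda_2/2$. By \eqref{eq:entry} for the
partition into single nodes, the solution is not diagonal. If it were
supported on $T$, then one of its matrices would have a non-zero $(1,2)$
entry, so $V_1\ne0$ or $V_2\ne0$. Part (a) would then give $c\le\lambda_1$,
which is false.
\qed

\end{document}
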